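# Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands: counterexamples and a short proof of a corrected version

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

We study first-order optimality conditions for the control problem

$$F(x,u)=\int_\Omega f(s,x(s),u(s))\,ds\longrightarrow\inf!\,;\qquad (x,u)\in W^{1,p}_0(\Omega,\mathbb R^n)\times L^p(\Omega,\mathbb R^{nm});\tag{1.1}$$

$$Jx(s)=u(s)\in K\quad\text{for almost all } s\in\Omega.\tag{1.2}$$

Here $n,m\ge2$, $m<p<\infty$, and $\Omega\subset\mathbb R^m$ is the closure of a bounded Lipschitz domain. The set $K$ is compact and convex with $0\in\operatorname{int}K$, and $f(s,\xi,\cdot)$ is polyconvex with a continuously differentiable convex representative $g$.

The main theorem of [Wagner 13] asserts that every global minimizer satisfies a maximum condition (M) and a canonical equation (K), with $\lambda_0>0$ and with a multiplier $y^{(1)}\in L^{p/(p-1)}$ for the equation $Jx=u$.⁰¹⁾ **This theorem is false as stated, so it cannot be proved at full strength.** We give two linear problems which meet its hypotheses and for which all integrable multipliers vanish (Theorem 4.1.). The first exists for all $n,m\ge 2$. The second, with $n=m=2$, has a $C^\infty$ integrand.

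We then prove what remains true, assuming integrable bounds for $g$ and its first derivatives on bounded sets (Assumptions 3.1., Theorem 4.2.):

1. (M) and (K) hold with $\lambda_0=1$ if $y^{(1)}$ is taken from $(L^\infty)^*$ and (K) is tested with Lipschitz functions.
2. In the original spaces, (K) can be satisfied exactly and (M) up to any prescribed $\varepsilon>0$.
3. The original conclusion holds at a given minimizer if and only if the first variation satisfies the estimate (E) below.

The multipliers belonging to the minors are given by an explicit formula. Once it is inserted, each existence assertion takes one application of the Hahn-Banach theorem. Lyusternik's theorem, the remainder estimates for the minors and the auxiliary variational sets of [Wagner 13] are not needed.

The formulation of (M) and (K) is Wagner's, and all three corrections have precedents. Multipliers in $(L^\infty)^*$ are known for convex problems with a pointwise bound on the norm of the gradient.⁰²⁾ The $\varepsilon$-maximum principle for multidimensional control problems comes from work of Klötzler, Pickenhain and Wagner.⁰³⁾ The third assertion is an instance of the classical connection between multipliers, calmness and exact penalization.⁰⁴⁾ The contribution of this note consists of the counterexamples, which I have not found in the literature, and the short derivation in the polyconvex setting.

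Section 2 recalls polyconvexity. Section 3 contains the assumptions and the first variation. In Section 4, we state the theorems and prove the positive ones. Section 5 is devoted to the counterexamples.

⁰¹⁾ [Wagner 13], Theorem 4.3. The same multiplier class appears in [Wagner 09] and in the revised preprint [Wagner 14]. Our examples are checked against the hypotheses of [Wagner 13] only.

⁰²⁾ [Rodrigues/Santos 18], Section 2.3, and [Antil/Bartels/Kaltenbach/Khandelwal 24], Theorem 3.1. The latter also splits the optimality conditions into a regular and a singular part, as in Theorem 4.3. below.

⁰³⁾ [Klötzler/Pickenhain 93] and [Pickenhain/Wagner 00].

⁰⁴⁾ Cf. [Burke 91].

### Notations.

We write $p'=p/(p-1)$ and $k=\min(n,m)$. A dot denotes the Euclidean product of vectors or matrices. The brackets $\langle\cdot,\cdot\rangle$ denote a duality pairing, which is the integral of the product if both arguments are functions. The Jacobi matrix is $Jx=(\partial_jx_i)$.

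Since $p>m$, we identify elements of $W^{1,p}_0$ with continuous functions vanishing on $\partial\Omega$. Those with $Jx\in L^\infty$ are the Lipschitz functions among them, and they form the space $W^{1,\infty}_0$.

## 2. Polyconvex functions.

For $v\in\mathbb R^{nm}$ and $2\le r\le k$, let $T_r(v)\in\mathbb R^{\sigma(r)}$, $\sigma(r)=\binom nr\binom mr$, be the vector of the $r\times r$ minors of $v$.

**Definition 2.1. (Polyconvex function)** A function $f:\mathbb R^{nm}\to\mathbb R$ is polyconvex if $f(v)=g(v,T_2(v),\dots,T_k(v))$ for some convex function $g(v,\omega)$, where $\omega=(\omega_2,\dots,\omega_k)$ and $\omega_r\in\mathbb R^{\sigma(r)}$. Any such $g$ is a convex representative of $f$.

About the maps $T_r$, we use only that they are continuously differentiable.

## 3. The control problem and its first variation.

### a) Basic assumptions.

We denote the problem (1.1)–(1.2) by (P) and put

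$$U=\{u\in L^p(\Omega,\mathbb R^{nm})\mid u(s)\in K\text{ a.e.}\}.$$

A function $x\in W^{1,p}_0$ is called feasible if $Jx\in U$.

**Assumptions 3.1. (Data of (P))**

1) $n,m\ge2$ and $m<p<\infty$.

2) $\Omega$ is the closure of a bounded strongly Lipschitz domain. $K$ is compact and convex, and $0\in\operatorname{int}K$.

3) $f(s,\xi,v)=g(s,\xi,v,T_2(v),\dots,T_k(v))$, where $g$ is measurable in $s$. For almost all $s$, it is continuously differentiable in $(\xi,v,\omega)$ and convex in $(v,\omega)$.

4) For every $R>0$ there are functions $A_r\in L^{p/(p-r)}(\Omega)$, $0\le r\le k$, such that

$$|g|+|\nabla_\xi g|\le A_0(s),\qquad|\nabla_vg|\le A_1(s),\qquad|\nabla_{\omega_r}g|\le A_r(s)\quad(2\le r\le k)$$

for almost all $s$ and all $|(\xi,v,\omega)|\le R$.

**Remark 3.2.** If $g$ and these derivatives are continuous in all variables, then 4) holds with constants. This is how we read the smoothness hypothesis of [Wagner 13], Theorem 4.3.; some control of $\nabla_\xi g$ in $s$ is needed to give (K) a meaning. Condition 4) also follows from the growth conditions of [Wagner 13], Theorem 4.11., where $g$ is only measurable in $s$.

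### b) The first variation.

Fix a global minimizer $(x^*,u^*)$ and put $w_r^*=T_r(u^*)$. Let $g^*$, $g^*_\xi$, $g^*_v$, $g^*_{\omega_r}$ denote $g$ and its partial gradients at $(s,x^*(s),u^*(s),w^*(s))$. Define

$$b=\nabla_vf(\cdot,x^*,u^*)=g^*_v+\sum_{r=2}^kDT_r(u^*)^{\mathsf T}g^*_{\omega_r},\qquad \ell(\varphi)=\int_\Omega\big(g^*_\xi\cdot\varphi+b\cdot J\varphi\big)\,ds.\tag{3.1}$$

The functions $x^*,u^*,w^*$ are bounded, so $g^*_\xi\in L^1$, $g^*_{\omega_r}\in L^{p/(p-r)}$ and $b\in L^{p'}$. Since $p>m$, the functional $\ell$ is continuous on $W^{1,p}_0$.

**Lemma 3.3. (First variation)** Put $\kappa=-\ell(x^*)$. Then $-\ell(x)\le\kappa$ for every feasible $x$, and $\kappa\ge0$.

**Proof.** The functions $x_t=x^*+t(x-x^*)$, $0\le t\le1$, are feasible. They are uniformly bounded, together with $Jx_t$ and its minors. By Assumption 3.1., 4), we may differentiate $F(x_t,Jx_t)$ under the integral at $t=0$. Minimality gives $\ell(x-x^*)\ge0$. The choice $x=0$ gives $\kappa\ge0$. ∎

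## 4. Pontryagin's principle for polyconvex integrands.

### a) The optimality conditions.

For multipliers $\lambda_0\ge0$, $y^{(1)},\dots,y^{(k)}$, we abbreviate

$$\begin{aligned}H(s,v,\omega)={}&\lambda_0\big(g(s,x^*,v,\omega)-g^*\big)-y^{(1)}\cdot(v-u^*)\\&+\sum_{r=2}^ky^{(r)}\cdot\big(\omega_r-w_r^*-DT_r(u^*)(v-u^*)\big),\end{aligned}\tag{4.1}$$

all functions being evaluated at $s$. In the special case $n=m=2$, the sum consists of the single term $y^{(2)}\big(\omega_2-\det u^*-\operatorname{cof}u^*\cdot(v-u^*)\big)$. The conditions (4.6)–(4.8) of [Wagner 13] read as follows:

$$\int_\Omega H(s,u(s),w(s))\,ds\ge0\qquad\forall u\in U\quad\forall w_r\in L^{p/r},\ 2\le r\le k;\tag{M}$$

$$\lambda_0\int_\Omega g_\xi^*\cdot\varphi\,ds+\langle y^{(1)},J\varphi\rangle=0\qquad\forall\varphi\in W^{1,p}_0;\tag{K}$$

$$H(s,v,\omega)\ge0\qquad\text{for almost all }s,\text{ all }v\in K\text{ and all }\omega.\tag{MP}$$

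The integral of $g(s,x^*,u,w)$ exists in $(-\infty,+\infty]$, because the tangent plane at $(u^*,w^*)$ provides an integrable minorant. If $y^{(1)}\in(L^\infty)^*$, its contribution to (M) is understood as $-\langle y^{(1)},u-u^*\rangle$.

Theorem 4.3. of [Wagner 13] claims the following for every global minimizer:

**(W)** *Conditions (M) and (K) hold with some $\lambda_0>0$ and $y^{(r)}\in L^{p/(p-r)}$, $1\le r\le k$.*

### b) The main theorems.

**Theorem 4.1. (Failure of (W))** In each of the following settings, and for every $m<p<\infty$, there is a problem (P) which satisfies both Assumptions 3.1. and the hypotheses of [Wagner 13] and has a global minimizer violating (W).

1) $n,m\ge2$ are arbitrary, $\Omega$ is a box, $K$ is a cube, and $f$ is continuous, independent of $\xi$ and linear in $v$.

2) $n=m=2$, $\Omega$ is a nonconvex polygon, $K$ is a polytope, and $f$ is of class $C^\infty$, independent of $v$ and linear in $\xi$.

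In both examples, (M) and (K) force all multipliers to vanish. This remains so if we admit $\lambda_0\ge0$ and $y^{(r)}\in L^1$ and test only with bounded $w$ and Lipschitz $\varphi$.

**Theorem 4.2. (Corrected Pontryagin principle)** Let $(x^*,u^*)$ be a global minimizer of (P) under Assumptions 3.1., and put

$$\lambda_0=1,\qquad y^{(r)}=-g^*_{\omega_r}\in L^{p/(p-r)},\quad2\le r\le k.\tag{4.2}$$

1) There is $y^{(1)}\in L^\infty(\Omega,\mathbb R^{nm})^*$ such that (M) holds, and (K) holds for all $\varphi\in W_0^{1,\infty}$.

2) For every $\varepsilon>0$ there is $y^{(1)}\in L^{p'}$ such that (K) holds, and (M) holds with right-hand side $-\varepsilon$.

3) Assertion (W) is true if and only if there is a constant $C\ge0$ with

$$\ell(x-x^*)\ge-C\,\|Jx-u\|_{L^p}\qquad\forall x\in W_0^{1,p}\quad\forall u\in U.\tag{E}$$

In this case, (W) holds with the choice (4.2).

**Theorem 4.3. (Pointwise maximum condition)** Under the assumptions of Theorem 4.2., its multipliers can be chosen with the following properties.

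1) In Part 1), $y^{(1)}$ is the sum of a function $y_a\in L^1$ and a purely finitely additive part $y_s$. Condition (MP) holds with $y_a$ in place of $y^{(1)}$, and $\langle y_s,u-u^*\rangle\le0$ for all $u\in U$.

2) In Part 2), (MP) holds with right-hand side $-\delta(s)$, where $\delta\ge0$ and $\int_\Omega\delta\,ds\le\varepsilon$.

### c) Proof of Theorem 4.2.

Throughout, we substitute $y^{(1)}=\lambda_0b+z$. By (3.1), the equation in (K) becomes

$$\langle z,J\varphi\rangle=-\lambda_0\,\ell(\varphi).\tag{4.3}$$

• **Step 1. Elimination of the minors.** With the choice (4.2), the terms containing $DT_r$ cancel in (4.1). What remains is

$$H(s,v,\omega)=\Big[g(s,x^*,v,\omega)-g^*-g_v^*\cdot(v-u^*)-\sum_{r=2}^kg^*_{\omega_r}\cdot(\omega_r-w_r^*)\Big]-z\cdot(v-u^*).\tag{4.4}$$

The bracket is nonnegative by convexity. Hence the left-hand side of (M) is at least $-\langle z,u-u^*\rangle$, and the same computation applies to $z\in(L^\infty)^*$.

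Since $J$ is injective on $W^{1,p}_0$, the linear functional $J\varphi\mapsto-\ell(\varphi)$ is well defined. It suffices to extend it to a continuous functional $z$ with

$$\langle z,u-u^*\rangle\le\varepsilon\qquad\forall u\in U,\tag{4.5}$$

where $\varepsilon=0$ in Parts 1) and 3). Every extension satisfies $\langle z,u^*\rangle=-\ell(x^*)=\kappa$. Thus (4.5) means $\langle z,u\rangle\le\kappa+\varepsilon$ on $U$.

• **Step 2. Part 1).** The convex set $U$ contains an $L^\infty$-ball around $0$. Its gauge $N(e)=\inf\{t>0\mid e\in tU\}$ is therefore sublinear on $L^\infty$ and bounded by a multiple of the norm.

If $J\varphi\in tU$, then $\varphi/t$ is feasible, and Lemma 3.3. gives $-\ell(\varphi)\le t\kappa$. Hence $-\ell(\varphi)\le\kappa N(J\varphi)$ on $W_0^{1,\infty}$. The Hahn-Banach theorem yields a linear extension $z\le\kappa N$ to $L^\infty$. It is continuous, and $\langle z,u\rangle\le\kappa$ on $U$.

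• **Step 3. Part 2).** If $\ell=0$, take $z=0$. Otherwise, the affine set

$$A=\{J\varphi\mid\varphi\in W_0^{1,p},\ -\ell(\varphi)=\kappa+\varepsilon\}$$

is nonempty. It is closed in $L^p$ by the Poincaré inequality, and disjoint from $U$ by Lemma 3.3. The set $U$ is convex, closed and bounded in $L^p$, hence weakly compact. Strict separation and $0\in U$ give $z\in L^{p'}$ with

$$0\le\max_{u\in U}\langle z,u\rangle<\inf_{e\in A}\langle z,e\rangle .$$

A linear functional bounded below on an affine set is constant there. After multiplying $z$ by a positive number, we may assume that this constant is $\kappa+\varepsilon$. Then $\varphi\mapsto\langle z,J\varphi\rangle$ and $-\ell$ agree on a hyperplane missing the origin, and therefore everywhere. Moreover, $\langle z,u\rangle<\kappa+\varepsilon$ on $U$.

• **Step 4. Sufficiency of (E).** The function

$$q(e)=C\inf\{\|e-t(u-u^*)\|_{L^p}\mid t>0,\ u\in U\}$$

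is a multiple of the distance from a convex cone containing $0$. So it is sublinear, and $q(e)\le C\|e\|_{L^p}$. Applying (E) to $x=x^*+\varphi/t$ and multiplying by $t$, we get $-\ell(\varphi)\le q(J\varphi)$. A Hahn-Banach extension $z\le q$ belongs to $L^{p'}$ and satisfies $\langle z,u-u^*\rangle\le q(u-u^*)=0$ on $U$.

• **Step 5. Necessity of (E).** We use the following lemma, which will also serve in Section 5.

**Lemma 4.4. (Integrable multipliers)** Let $\lambda_0\ge0$ and $y^{(1)},\dots,y^{(k)}\in L^1$ satisfy (M) for all $u\in U$ and all bounded $w$. Then (MP) holds, $y^{(r)}=-\lambda_0g^*_{\omega_r}$ for $r\ge2$, and $z=y^{(1)}-\lambda_0b$ satisfies

$$z(s)\cdot(v-u^*(s))\le0\qquad\text{for almost all }s\text{ and all }v\in K.\tag{4.6}$$

If, in addition, $\lambda_0=0$ and (K) holds for $\varphi=x^*$, then all multipliers vanish.

**Proof.** Insert into (M) the pair which equals a constant $(v,\omega)$, $v\in K$, on an arbitrary measurable set and equals $(u^*,w^*)$ elsewhere. Since $H(s,u^*,w^*)=0$, we get $H(s,v,\omega)\ge0$ a.e. Using a countable dense set of pairs $(v,\omega)$ and continuity, we obtain (MP).

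Thus $(u^*(s),w^*(s))$ minimizes $H(s,\cdot,\cdot)$ subject to $v\in K$. At this point, $\nabla_{\omega_r}H=\lambda_0g^*_{\omega_r}+y^{(r)}$ must vanish. Consequently $\nabla_vH=-z$ there, and (4.6) follows from the convexity of $K$.

Now let $\lambda_0=0$. Then $y^{(r)}=0$ for $r\ge2$. If $K$ contains the ball of radius $\varrho>0$ around $0$, then (4.6) gives $\varrho|z|\le z\cdot u^*$. The right-hand side has integral zero by (4.3), so $y^{(1)}=z=0$. ∎

If (W) holds, then (4.3) and (4.6) give, for all $x\in W^{1,p}_0$ and $u\in U$,

$$\lambda_0\,\ell(x-x^*)=-\langle z,Jx-u\rangle-\langle z,u-u^*\rangle\ge-\|z\|_{L^{p'}}\|Jx-u\|_{L^p}.$$

Division by $\lambda_0$ yields (E), and Theorem 4.2. is proved. ∎

### d) Proof of Theorem 4.3.

1) We use the decomposition theorem of [Yosida/Hewitt 52] in the following form. Every $y\in L^\infty(\Omega,\mathbb R^{nm})^*$ is a sum $y_a+y_s$ with $y_a\in L^1$ and $y_s$ purely finitely additive. For the latter, there are measurable sets $\Omega_1\supset\Omega_2\supset\dots$ with $|\Omega_j|\to0$ and $\langle y_s,e\rangle=\langle y_s,1_{\Omega_j}e\rangle$ for all $e$ and $j$.

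Apply this to $y^{(1)}=b+z$ from Step 2, which satisfies (4.5) with $\varepsilon=0$. In (4.5), use a control equal to $v\in K$ on a measurable subset of $\Omega\setminus\Omega_j$ and to $u^*$ elsewhere. The part $y_s$ does not contribute. Let $j$ vary, and let $v$ run through a countable dense subset of $K$. We obtain (4.6) for $y_a-b$, and (4.4) gives (MP).

Next, use a control equal to $u\in U$ on $\Omega_j$ and to $u^*$ elsewhere. Then

$$\int_{\Omega_j}(y_a-b)\cdot(u-u^*)\,ds+\langle y_s,u-u^*\rangle\le0,$$

and the integral tends to zero as $j\to\infty$.

2) Take $z$ from Step 3 and put $\delta(s)=\max_{v\in K}z(s)\cdot(v-u^*(s))\ge0$. By (4.4), $H\ge-\delta$. Let $\{v_i\}$ be dense in $K$. The function $\max_{i\le j}z\cdot(v_i-u^*)$ equals $z\cdot(u_j-u^*)$ for a finitely valued $u_j\in U$, so its integral is at most $\varepsilon$ by (4.5). Monotone convergence gives $\int_\Omega\delta\,ds\le\varepsilon$. ∎

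### e) Remarks.

**Remark 4.5. (The gap in the original proof)** Let $U_0$ be the set of gradients $Jx$ lying in $U$. In the proof of [Wagner 13], Proposition 4.9., a point of the intersection $\mathrm C\cap\mathrm C_\eta$ of two variational sets is represented by a single triple $(x,u,w)$. This triple is required to satisfy both $u\in U$ and $\operatorname{dist}_{L^p}(u,U_0)\le\eta$.

Membership in $\mathrm C$ supplies a triple with the first property, and membership in $\mathrm C_\eta$ supplies a triple with the second. The two may differ, since $Jx-u$ does not determine $u$. The subsequent separation argument depends on this proposition.

**Remark 4.6.** The implication (M) ⇒ (MP) of [Wagner 13], Theorem 4.4., is correct and is contained in Lemma 4.4. What fails is the existence of an integrable multiplier $y^{(1)}$.

## 5. Two counterexamples.

We now prove Theorem 4.1. In both examples we take $g=f$, independent of $\omega$. This function is linear in $(\xi,v)$ with continuous coefficients, so Assumptions 3.1. and the smoothness hypotheses of [Wagner 13] hold. The growth condition (3.5) of that paper holds as well, since $|g|\le\mathrm{const}\,(1+|\xi|+|v|^p)$.

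By linearity, $\ell(x)=F(x,Jx)$. By Lemma 4.4., it suffices to show the following: if $z\in L^1$ satisfies (4.6), and (4.3) holds with $\lambda_0\ge0$ for all $\varphi\in W^{1,\infty}_0$, then $\lambda_0=0$.

### a) A continuous integrand in arbitrary dimensions.

Let $\Gamma\subset[0,1]$ be the middle-thirds Cantor set, $\nu$ the Cantor probability measure on it, and $c(t)=\nu((-\infty,t])$ the continuous Cantor function. Write $s=(s_1,s')$ and put

$$\Omega=[-1,2]\times[-1,1]^{m-1},\qquad K=[-1,1]^{nm},\qquad f(s,\xi,v)=c(s_1)\,v_{11}.\tag{5.1}$$

With $d(s_1)=\operatorname{dist}(s_1,\Gamma)$ and $h(s')=1-\max_{j\ge2}|s_j|$, define

$$x_1^*(s)=\big(1-d(s_1)\big)\,h(s'),\qquad x_2^*=\dots=x_n^*=0.$$

• **Feasibility.** We have $0\le d\le1$ on $[-1,2]$ and $d(-1)=d(2)=1$. So $x^*$ is Lipschitz and vanishes on $\partial\Omega$. Since $\Gamma$ is a closed null set, almost everywhere

$$|\partial_1x_1^*|\le h<1,\qquad|\partial_jx_1^*|\le1-d<1\quad(j\ge2).$$

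Thus $u^*=Jx^*$ lies in the interior of $K$ almost everywhere.

• **Optimality.** A feasible $x$ satisfies $x_1(s)\le1-|s_j|$ for each $j\ge2$, because $|\partial_jx_1|\le1$ and $x_1=0$ on $\partial\Omega$. Hence $x_1\le h$. Integration by parts in $s_1$ gives

$$\ell(x)=-\int_{[-1,1]^{m-1}}\int_\Gamma x_1(s_1,s')\,d\nu(s_1)\,ds'\ \ge\ -\int_{[-1,1]^{m-1}}h(s')\,ds'.$$

Equality holds for $x^*$, since $d=0$ on $\Gamma$. So $x^*$ is a global minimizer, and $\ell(x^*)<0$.

• **Absence of multipliers.** As $u^*\in\operatorname{int}K$ a.e., (4.6) forces $z=0$. Then (4.3) with $\varphi=x^*$ gives $\lambda_0\ell(x^*)=0$, so $\lambda_0=0$. This proves Theorem 4.1., 1). ∎

### b) A smooth integrand for n = m = 2.

Let $\rho(s)=\min\big(s_2+|s_1|,\ 4-|s_1|-|s_2|\big)$ and put

$$\Omega=\{s\in\mathbb R^2\mid\rho(s)\ge0\},\qquad K=\{v\mid|v_{11}|+|v_{21}|\le2,\ |v_{12}|\le1,\ |v_{22}|\le1\}.$$

The domain is an L-shaped hexagon with its reentrant corner at the origin. It contains $Q=(-1,1)\times(0,1)$.

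Choose nonnegative functions $\chi\in C_c^\infty(-1,1)$ and $\eta\in C_c^\infty(0,1)$ such that $\chi=1$ near $0$, $t\chi'(t)\le0$ for all $t$, and $\int\eta^2=1$. Define

$$f(s,\xi,v)=\chi'(s_1)\,\eta(s_2)\,\big(\operatorname{sgn}(s_1)\,\xi_1+\xi_2\big).\tag{5.2}$$

This function is $C^\infty$, because $\chi'$ vanishes near $0$. Let

$$x_1^*=\rho,\qquad x_2^*=\max\big(-\rho,\min(s_1,\rho)\big).$$

• **Feasibility.** Both components vanish on $\partial\Omega$ and are $1$-Lipschitz in each variable. Hence $Jx^*\in[-1,1]^4\subset K$ a.e. On $Q$ we have

$$x^*=(s_2+|s_1|,\ s_1),\qquad u^*=\begin{pmatrix}\operatorname{sgn}s_1&1\\1&0\end{pmatrix}.\tag{5.3}$$

• **Optimality.** For feasible $x$, integration by parts on $-1<s_1<0$ and on $0<s_1<1$ gives

$$-\ell(x)=\int_Q\chi(s_1)\eta(s_2)\big(\operatorname{sgn}(s_1)\,\partial_1x_1+\partial_1x_2\big)\,ds+2\int_0^1\eta(t)\,x_1(0,t)\,dt.$$

The expression in large parentheses is at most $2$. Further, $x_1(0,t)\le t$, since $x_1(0,0)=0$ and $|\partial_2x_1|\le1$. By (5.3), $x^*$ attains both bounds, so it is a global minimizer.

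• **Absence of multipliers.** On $Q$, the point $(u^*_{11},u^*_{21})$ is a.e. the midpoint of an edge of the square $|v_{11}|+|v_{21}|\le2$, and $|u^*_{22}|<1$. Therefore (4.6) implies

$$z_{21}\ge0,\qquad z_{11}=\operatorname{sgn}(s_1)\,z_{21},\qquad z_{22}=0\qquad\text{a.e. on }Q.\tag{5.4}$$

Take $\tau>0$ so small that $\chi=1$ on $[-\tau,\tau]$, and let $\theta(t)=\max(-1,\min(t/\tau,1))$. We test with

$$\varphi_1=\eta(s_2)\big(1-|\theta(s_1)|\big),\qquad\varphi_2=\eta(s_2)\,\chi(s_1)\,\theta(s_1).$$

This function is Lipschitz and supported in $Q$. Where $\chi'\neq0$, we have $\varphi_1=0$ and $\theta(s_1)=\operatorname{sgn}s_1$. Thus

$$\ell(\varphi)=\int_{-1}^1\chi'(t)\,\chi(t)\operatorname{sgn}(t)\,dt=-1.$$

The expression $\operatorname{sgn}(s_1)\,\partial_1\varphi_1+\partial_1\varphi_2$ vanishes for $0<|s_1|<\tau$. For $|s_1|>\tau$, it equals $\eta\chi'\operatorname{sgn}(s_1)\le0$. Now (4.3) and (5.4) give

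$$0\le\lambda_0=\int_Qz\cdot J\varphi\,ds\le\int_Qz_{12}\,\partial_2\varphi_1\,ds\le\|\eta'\|_\infty\int_{Q\cap\{|s_1|<\tau\}}|z_{12}|\,ds.$$

Since $z\in L^1$, the last integral tends to zero with $\tau$. Hence $\lambda_0=0$, which proves Theorem 4.1., 2). ∎

## References.

[Antil/Bartels/Kaltenbach/Khandelwal 24] Antil, H.; Bartels, S.; Kaltenbach, A.; Khandelwal, R.: *Variational problems with gradient constraints: A priori and a posteriori error identities.* arXiv:2410.18780 (2024).

[Burke 91] Burke, J. V.: *Calmness and exact penalization.* SIAM J. Control Optim. 29 (1991), 493–497.

[Klötzler/Pickenhain 93] Klötzler, R.; Pickenhain, S.: *Pontryagin's maximum principle for multidimensional control problems.* In: Optimal Control. Internat. Ser. Numer. Math. 111. Birkhäuser, Basel 1993, 21–30.

[Pickenhain/Wagner 00] Pickenhain, S.; Wagner, M.: *Pontryagin principle for state-constrained control problems governed by a first-order PDE system.* J. Optim. Theory Appl. 107 (2000), 297–330.

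[Rodrigues/Santos 18] Rodrigues, J. F.; Santos, L.: *Variational and quasi-variational inequalities with gradient type constraints.* arXiv:1809.02059 (2018).

[Wagner 09] Wagner, M.: *Pontryagin's maximum principle for multidimensional control problems in image processing.* J. Optim. Theory Appl. 140 (2009), 543–576.

[Wagner 13] Wagner, M.: *Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex integrands.* Preprint p1307.0020, Universität Leipzig (2013).

[Wagner 14] Wagner, M.: *Pontryagin's principle for Dieudonné-Rashevsky type problems with polyconvex data. Revised version.* Preprint p1402.0030, Universität Leipzig (2014).

[Yosida/Hewitt 52] Yosida, K.; Hewitt, E.: *Finitely additive measures.* Trans. Amer. Math. Soc. 72 (1952), 46–66.
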